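\documentclass[a4paper,11pt]{article}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\polyL}{\mathsf{polyL}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Feature Selection Is Inherently Sequential:\\ The Trade-off between Depth and Approximation}}
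\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how well features for a linear model can be selected in parallel. Suppose that the correlation matrix of the features has eigenvalues in $[m,M]$. Greedy selection attains the approximation ratio $1-e^{-m}$, whatever the value of $M$. Ranking the features by their correlation with the response attains $m/M$ in a single round. We show that the ratio attainable in $t\le\sqrt M$ rounds is of order $t^2m/M$, in the following sense. A simple algorithm attains $t^2m/(6M)$, also under group fairness quotas. Conversely, any algorithm that attains $2^{13}t^2m/M$ can be used to evaluate an arbitrary Boolean circuit with $t$ gates, with poly-logarithmic additional depth. The lower bound concerns explicit data and all algorithms, and it holds for $m$ arbitrarily close to $1$. Hence, unless $\mathsf{EXP}=\mathsf{PSPACE}$, no algorithm of poly-logarithmic depth attains a constant ratio, or even improves on correlation ranking by a factor $M^{\delta}$. The same construction gives a dichotomy for $\ell_p$ regression. Least squares is parallelizable, but for every other $p\in[1,\infty]$, and for the Lasso, approximation within an almost polynomial factor is $\cP$-hard under poly-logarithmic space reductions.
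\end{abstract}

\section{Introduction}
This paper is about the parallel cost of choosing a few good features for a linear model. Given a matrix $X\in\mathbb{Q}^{d\times n}$ with unit-norm columns and a response $y\neq0$, the quality of a set of features $\sS\subseteq[n]$ is its $R^2$ value
\begin{equation}\label{eq:f}
f(\sS)\coloneqq 1-\min_{\operatorname{supp}\beta\subseteq\sS}\frac{\|y-X\beta\|_2^2}{\|y\|_2^2}.
\end{equation}
For a family $\ind$ of admissible sets, which encodes a budget or a fairness rule, the task is to approximate
\begin{equation}\label{eq:problem}
\OPT\coloneqq\max_{\sS\in\ind}f(\sS).
\end{equation}
Guarantees are expressed through bounds $m\le 1\le M$ on the eigenvalues of $X^\top X$. Under a budget of $r$ features, forward regression and Orthogonal Matching Pursuit attain the ratio $1-e^{-m}$ \citep{DK11,EKDN18}. These methods take $r$ sequential steps.

For submodular objectives, the greedy guarantee can be obtained in logarithmically many rounds \citep{BS18,BRS19}. \citet{QS19} and \citet{Q22} brought this line of work to feature selection. They state ratios of order $(m/M)^4$ and $(m/M)^2$ respectively, and the latter paper also treats fairness constraints. A third parallel method is \emph{screening}, which keeps the $r$ features most correlated with $y$ and attains $m/M$ \citep{DK11}.

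All three guarantees deteriorate with $M$, while the sequential ones do not. This matters as soon as many features are weak proxies of one attribute. If all pairwise correlations equal $0.01$, then $m=0.99$, but already $r$ features have a largest eigenvalue above $r/100$. We therefore ask: \emph{Can a fast parallel algorithm match the greedy guarantee, and if not, what is the best guarantee in a given parallel time?}

Lower bounds in oracle models \citep{BS18,LLV20} do not answer this question, because they hide the objective from the algorithm. In linear regression the objective is the input. Moreover, a parallel algorithm can solve polynomially many least squares problems exactly in poly-logarithmic time. A lower bound must come from the hardness of computation.

\paragraph{Our Contribution.} We give an algorithm and a reduction whose ratios agree up to an absolute constant.
\begin{theorem}[informal]
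Let $2\le t\le\sqrt M$. Problem~\eqref{eq:problem} under group quotas can be approximated with ratio
\[
\frac16\cdot\frac{t^2m}{M}
\]
in $t$ rounds of poly-logarithmic depth each. Any algorithm with ratio $2^{13}\,t^2m/M$, even under a plain budget, can be used to evaluate every Boolean circuit with $t$ gates, with poly-logarithmic additional depth.
\end{theorem}
The theorem and its proof have three consequences.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item Screening is optimal in poly-logarithmic depth, up to a factor $M^{o(1)}$, unless every problem in $\cP$ can be solved in poly-logarithmic depth. This holds for $m$ arbitrarily close to $1$, where greedy selection attains almost $1-1/e$. It holds even if the algorithm may exceed the budget by a factor $M$. The assumption is also necessary.
\item The depth needed for a constant ratio is $M^{1/2\pm o(1)}$, up to poly-logarithmic factors in the input length, unless all Boolean circuits admit a polynomial parallel speed-up.
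\item Under the assumption in (i), least squares is the only $\ell_p$ regression problem that can be approximated within a constant factor in poly-logarithmic depth. The Lasso cannot be so approximated either.
\end{enumerate}

We are not aware of an earlier depth lower bound for approximating the $R^2$ objective on explicit data. Known hardness results for sparse regression \citep{N95,FKT15,LMW26} exclude guarantees in polynomial time. In particular, \citet{LMW26} show under a small-set expansion hypothesis that the excess sparsity must be almost linear in the condition number. In contrast, greedy selection does well on the instances behind (i) and (ii). Linear programming is $\cP$-hard, also approximately \citep{DLR79,S91}. \citet{KRR16} extend this to a fixed polyhedron, using no-signaling proofs and poly-logarithmic space reductions, the type of reduction that we also use. Those constructions rely on one-sided linear inequalities. We have only norms and sparsity to work with, and both may be violated by large factors.

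\paragraph{Technical Overview.} The main difficulty is to make linear equations perform a non-linear computation. We store the whole memory $x\in\{0,1\}^{T+1}$ of a circuit with $T$ gates in one unit vector $\psi(x)$ of quasi-polynomial dimension, built from a Reed--Muller codeword. Flipping a bit of $x$ is then a diagonal change of signs. To \emph{read} a bit, we construct for each guess of its value an isometry that maps $\psi(x)$ to a nearly sparse vector if the guess is right, and to a nearly flat vector if it is wrong.

The idea is visible in dimension four. A sign vector whose entries have product $+1$ has one non-zero coefficient in the Hadamard basis. If the product is $-1$, then it has four coefficients of equal size. We show that in every dimension $q$ divisible by four, a suitable tight frame separates the two parities by $q^{-3/2}$ in Shannon entropy. Tensor powers turn this small difference into the gap between sparse and flat. We then chain the gates together, with one block of features for each guess of the inputs of each gate. A sparse model can only follow the right guesses. Since all maps are isometries, the resulting matrix has norm at most $4$, independently of its dimension. This is why the lower bound is tight in $M$.

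Several ingredients have precedents. Vectors such as $\psi(x)$ are the quantum fingerprints of \citet{BCWW01}. \citet{R05} and \citet{A18} read a bit from a low-degree polynomial state by restricting it to lines. Chaining isometries is the clock construction of Feynman and Kitaev \citep{KSV02}, which \citet{HHL09} use to show that a dependence on the condition number is needed in quantum matrix inversion. The entropy test, and its use to replace a prover or a measurement by sparsity, are the new steps. Our algorithm combines standard tools, credited in Section~\ref{sec:algo}. Its purpose is to show that the lower bound is the right one.

\section{Preliminaries}
\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The restriction of $\beta$ to a set $\sG$ is $\beta_\sG$, and $e_s$ is a standard basis vector. A vector is $r$-sparse if it has at most $r$ non-zero entries. We write $(A;B)$ for $A$ stacked on top of $B$. A rational number is \emph{dyadic} if its denominator is a power of two. The function $\log$ has base two.

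\subsection{Problem Formulation}
\begin{definition}
Let $0<m\le1$ and let $M\ge1$ be an integer. An \emph{$(m,M)$-instance} consists of a rational matrix $X$ with unit-norm columns and $mI\preceq X^\top X\preceq MI$, a rational vector $y\ne0$, and a constraint $\ind$. The numbers $m$ and $M$ are part of the input. We denote the bit length of the input by $N$.
\end{definition}
Restricted strong concavity and smoothness, as assumed by \citet{EKDN18} and \citet{Q22}, require these eigenvalue bounds only on sparse vectors. Our hard instances satisfy them on all vectors, so the lower bounds apply in the restricted setting too. An algorithm has \emph{ratio} $c$ if its output satisfies $\E[f(\sS)]\ge c\cdot\OPT$. For non-empty $\sS$ we also use the standard identity
\begin{equation}\label{eq:cos}
f(\sS)=\max_{\beta\neq0,\ \operatorname{supp}\beta\subseteq\sS}\frac{\langle y,X\beta\rangle^2}{\|y\|^2\,\|X\beta\|^2}.
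\end{equation}

\subsection{Fairness Constraints}
Under \emph{group quotas}, the features are partitioned into groups $\sG_j$ with integer bounds $1\le\lambda_j\le|\sG_j|$, and $\sS\in\ind$ if $|\sS\cap\sG_j|\le\lambda_j$ for all $j$. These are the feature partitions of \citet{Q22}. Our algorithm handles them.

Our lower bounds need only the $r$-sparsity constraint $|\sS|\le r$. This is a group quota with one group, and hence also a matroid and a $p$-system. It is a procedural fairness constraint as well: let each of $n$ users object to a different feature, and allow a fraction $r/n$ of objecting users. The lower bounds thus hold for all of these families.

\subsection{The Computational Model}
We measure parallel time by the \emph{depth} of a uniform family of Boolean circuits with fan-in two. The lower bounds place no limit on the size of these circuits. Our randomized algorithm samples from explicit rational distributions, which fair coins simulate up to exponentially small error. We use the following facts.
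\begin{itemize}[itemsep=0pt,topsep=0pt]
\item Rational arithmetic, sorting, matrix products and matrix inversion have circuits of polynomial size and poly-logarithmic depth \citep{C76,GHR95}.
\item A function is computable in poly-logarithmic depth if and only if it is computable in poly-logarithmic space \citep{B77}. We write $\polyL$ for the corresponding class of languages.
\item Evaluating a Boolean circuit is $\cP$-complete under logarithmic space reductions \citep{L75}.
\end{itemize}
A poly-logarithmic space reduction may have an output of quasi-polynomial length. Such reductions compose, and $\polyL$ is closed under them. By padding, $\cP\subseteq\polyL$ implies $\mathsf{EXP}=\mathsf{PSPACE}$.

A \emph{circuit with $T$ gates} is a list of functions $g_i\colon\{0,1\}^2\to\{0,1\}$ and indices $0\le a_i,a_i'<i$, for $i\in[T]$. Its values are $x_0=0$ and $x_i=g_i(x_{a_i},x_{a_i'})$, and it accepts if $x_T=1$. Input bits count as constant gates.

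\section{Algorithmic Overview}\label{sec:algo}
Algorithm~\ref{alg} takes $t$ accelerated proximal gradient steps \citep{BT09,T08} on
\[
F(\beta)\coloneqq\|y-X\beta\|^2+\Phi(\beta),\qquad \Phi(\beta)\coloneqq\sum_j\frac{\|\beta_{\sG_j}\|_1^2}{\lambda_j}.
\]
The penalty $\Phi$ is a weighted exclusive Lasso \citep{ZJH10}. The algorithm then applies Maurey's sampling argument within each group; see \citet{SSZ10} for its use in sparse learning.

\begin{algorithm}[ht]
\caption{Feature selection in $t$ rounds}\label{alg}
$\beta^0\gets0$ and $v^0\gets0$\;
\For{$h=0,\dots,t-1$}{
$\theta_h\gets2/(h+2)$ and $w\gets(1-\theta_h)\beta^h+\theta_hv^h$\;
$z\gets w+X^\top(y-Xw)/M$\;
$\beta^{h+1}\gets\argmin_\beta\ M\|\beta-z\|^2+\Phi(\beta)$\label{line:prox}\;
$v^{h+1}\gets v^h+(\beta^{h+1}-w)/\theta_h$\;
}
let $\bar\beta$ minimize $F$ among $\beta^1,\dots,\beta^t$\;
from each group with $\bar\beta_{\sG_j}\ne0$, draw $\lambda_j$ features independently, picking $s$ with probability $|\bar\beta_s|/\|\bar\beta_{\sG_j}\|_1$\;
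\textbf{return} the set $\sS$ of drawn features\;
\end{algorithm}

\paragraph{The role of the penalty.} The value $\Phi(\bar\beta)$ bounds the variance introduced by sampling. Hence $F(\bar\beta)$ bounds the expected loss of the output.

\paragraph{Computing the proximal step.} By the optimality conditions, Line~\ref{line:prox} soft-thresholds $z_{\sG_j}$ at the level $\tau_j$ that solves $M\lambda_j\tau_j=\sum_{s\in\sG_j}\max\{|z_s|-\tau_j,0\}$. If $z_{(1)}\ge z_{(2)}\ge\cdots$ are the sorted magnitudes in the group, then
\begin{equation}\label{eq:tau}
\tau_j=\max_{1\le i\le|\sG_j|}\frac{z_{(1)}+\dots+z_{(i)}}{M\lambda_j+i}.
\end{equation}

\section{Approximation Guarantees and Lower Bounds}
We begin with the guarantee for the algorithm, which is proved in Appendix~\ref{app:alg}.
\begin{theorem}\label{thm:alg}
On an $(m,M)$-instance with group quotas, Algorithm~\ref{alg} has depth $t\cdot\polylog(tN)$ and size $\poly(t,N)$. It returns a set $\sS\in\ind$ with
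\[
\E[f(\sS)]\ge\frac{m}{1+m+4M/(t+1)^2}\,\OPT.
\]
For $t\le\sqrt M$, the ratio is at least $t^2m/(6M)$.
\end{theorem}
Our main result is the matching reduction, which is proved in Appendix~\ref{app:main}.
\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a circuit with $T\ge2$ gates. Let $m\in(0,1)$ be dyadic, let $M\ge2$ and $\Gamma\ge1$ be integers, and suppose that $M/m\ge2^{11}T^2$. Let $\Lambda$ be the total bit length of the numbers $T,m,M,\Gamma$. In space $\poly(\Lambda)$ one can output an $(m,M)$-instance with an $r$-sparsity constraint, with $\log N=O(\Lambda\log^6T)$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item if $\mathcal C$ accepts, then $f(\sS)\ge1/2$ for some $\sS$ with $|\sS|\le r$;
\item if $\mathcal C$ rejects, then $f(\sS)\le2^{11}\,T^2m/M$ for every $\sS$ with $|\sS|\le\Gamma r$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:main} is unconditional. Two choices of parameters give the following consequences, as shown in Appendix~\ref{app:cor}.
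\begin{corollary}\label{cor:main}
Fix a dyadic $m\in(0,1)$ and $\delta\in(0,1)$. Consider algorithms for $(m,M)$-instances with an $r$-sparsity constraint, and allow them to output up to $Mr$ features.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item Suppose that an algorithm of depth $\polylog N$ has ratio $M^{-1+\delta}$ for all large $M$, or ratio $2^{-\log^{1-\delta}n}$ for all large $n$. If it is deterministic, then $\cP\subseteq\polyL$, and so $\mathsf{EXP}=\mathsf{PSPACE}$. If it is randomized, then every language in $\cP$ has non-uniform circuits of poly-logarithmic depth.
\item Fix $a,c\in(0,1]$. Suppose that a possibly randomized algorithm has ratio $cM^{a-1}$ and depth $M^{(1-\delta)a/2}\polylog N$. Then every Boolean function with a circuit of size $T$ has a circuit of depth $T^{1-\delta}\polylog T$.
\end{enumerate}
\end{corollary}
Part (i) has a converse. If $\cP\subseteq\polyL$, then the output of forward regression can be computed in poly-logarithmic depth. So for each fixed $m$ as above, a constant ratio is attainable deterministically in poly-logarithmic depth \emph{if and only if} $\cP\subseteq\polyL$.

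The exponent $a/2$ in part (ii) is matched by Theorem~\ref{thm:alg}, which gives ratio $\Omega(M^{a-1})$ with $t=\lfloor M^{a/2}\rfloor$. To our knowledge, the best general depth bound for functions of circuit size $T$ is still the $O(T/\log T)$ of \citet{PV76}.

The obstacle does not come from the non-convexity of Problem~\eqref{eq:problem}. The next theorem, proved in Appendix~\ref{app:lp}, shows that basic convex regression problems share it.
\begin{theorem}\label{thm:lp}
Fix $\delta\in(0,1)$, and let $p\ge1$ be rational or infinite, with $p\ne2$. Approximating $\min_z\|Az-c\|_p$ within a factor $2^{\log^{1-\delta}N}$, for a rational input $(A,c)$ of length $N$, is $\cP$-hard under poly-logarithmic space reductions. The same holds for the Lasso value $\min_z\|Az-c\|_2^2+\gamma\|z\|_1$, with $\gamma$ part of the input.
\end{theorem}
For $p=2$, an exact minimizer can be computed in poly-logarithmic depth.

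\section{Conclusion and Ethics Discussion}
The exponential parallel speed-up for submodular maximization does not carry over to the greedy guarantee for linear regression, unless it carries over to all of $\cP$. With $t$ rounds one gains a factor of order $t^2$ over screening, and a polynomially larger gain would speed up every circuit. The polynomial dependence on $M$ in the guarantees of \citet{QS19} and \citet{Q22} is therefore a property of the problem.

The results have two limitations. Our reductions have quasi-polynomial size, so we do not obtain the lower bounds from $\cP\ne\mathsf{NC}$ alone. Also, Theorem~\ref{thm:alg} treats group quotas and uses the bound $M$ on all vectors. We do not claim it for general $p$-systems or under restricted smoothness alone.

The hard instances are artificial, and parallel heuristics may well succeed on real data. Under group quotas the trade-off is the same as under a plain budget, so worst-case parallel cost is no reason to drop such quotas. Whether a quota makes a model fair is a separate question, which we do not address.

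\begin{thebibliography}{99}
\small
\bibitem[Aaronson(2018)]{A18} S.~Aaronson. PDQP/qpoly = ALL. arXiv:1805.08577, 2018.
\bibitem[Balkanski et~al.(2019)]{BRS19} E.~Balkanski, A.~Rubinstein, and Y.~Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. \emph{SODA}, 2019.
\bibitem[Balkanski and Singer(2018)]{BS18} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. \emph{STOC}, 2018.
\bibitem[Beck and Teboulle(2009)]{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
\bibitem[Borodin(1977)]{B77} A.~Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.}, 1977.
\bibitem[Buhrman et~al.(2001)]{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.}, 2001.
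\bibitem[Csanky(1976)]{C76} L.~Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.}, 1976.
\bibitem[Das and Kempe(2011)]{DK11} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011.
\bibitem[Dobkin et~al.(1979)]{DLR79} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Inf. Process. Lett.}, 1979.
\bibitem[Elenberg et~al.(2018)]{EKDN18} E.~R. Elenberg, R.~Khanna, A.~G. Dimakis, and S.~Negahban. Restricted strong convexity implies weak submodularity. \emph{Ann. Statist.}, 2018.
\bibitem[Foster et~al.(2015)]{FKT15} D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. \emph{COLT}, 2015.
\bibitem[Greenlaw et~al.(1995)]{GHR95} R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo. \emph{Limits to Parallel Computation}. Oxford University Press, 1995.
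\bibitem[Harrow et~al.(2009)]{HHL09} A.~W. Harrow, A.~Hassidim, and S.~Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.}, 2009.
\bibitem[Kalai et~al.(2016)]{KRR16} Y.~T. Kalai, R.~Raz, and O.~Regev. On the space complexity of linear programming with preprocessing. \emph{ITCS}, 2016.
\bibitem[Kitaev et~al.(2002)]{KSV02} A.~Kitaev, A.~Shen, and M.~Vyalyi. \emph{Classical and Quantum Computation}. AMS, 2002.
\bibitem[Ladner(1975)]{L75} R.~E. Ladner. The circuit value problem is log space complete for P. \emph{SIGACT News}, 1975.
\bibitem[Li et~al.(2020)]{LLV20} W.~Li, P.~Liu, and J.~Vondr\'ak. A polynomial lower bound on adaptive complexity of submodular maximization. \emph{STOC}, 2020.
\bibitem[Lin et~al.(2026)]{LMW26} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Natarajan(1995)]{N95} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 1995.
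\bibitem[Paterson and Valiant(1976)]{PV76} M.~S. Paterson and L.~G. Valiant. Circuit size is nonlinear in depth. \emph{Theor. Comput. Sci.}, 1976.
\bibitem[Qian and Singer(2019)]{QS19} S.~Qian and Y.~Singer. Fast parallel algorithms for statistical subset selection problems. \emph{NeurIPS}, 2019.
\bibitem[Quinzan et~al.(2022)]{Q22} F.~Quinzan, R.~Khanna, M.~Hershcovitch, S.~Cohen, D.~G. Waddington, T.~Friedrich, and M.~W. Mahoney. Fast feature selection with fairness constraints. arXiv:2202.13718, 2022.
\bibitem[Raz(2005)]{R05} R.~Raz. Quantum information and the PCP theorem. \emph{FOCS}, 2005.
\bibitem[Serna(1991)]{S91} M.~Serna. Approximating linear programming is log-space complete for P. \emph{Inf. Process. Lett.}, 1991.
\bibitem[Shalev-Shwartz et~al.(2010)]{SSZ10} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 2010.
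\bibitem[Tseng(2008)]{T08} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[Zhou et~al.(2010)]{ZJH10} Y.~Zhou, R.~Jin, and S.~C.~H. Hoi. Exclusive Lasso for multi-task feature selection. \emph{AISTATS}, 2010.
\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
The next lemma is the standard estimate for acceleration. We include the proof because we compare with a point that need not minimize $F$.
\begin{lemma}\label{lem:acc}
For every $u\in\mathbb R^n$ we have $F(\bar\beta)\le F(u)+4M\|u\|^2/(t+1)^2$.
\end{lemma}
\begin{proof}
Let $g(\beta)=\|y-X\beta\|^2$. In iteration $h$, the point $\beta^{h+1}$ minimizes the $2M$-strongly convex function
\[
Q(\beta)=g(w)+\langle\nabla g(w),\beta-w\rangle+M\|\beta-w\|^2+\Phi(\beta).
\]
Since $0\preceq X^\top X\preceq MI$, we have $F(\beta)\le Q(\beta)\le F(\beta)+M\|\beta-w\|^2$. Hence, for all $\beta$,
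\[
F(\beta^{h+1})\le F(\beta)+M\|\beta-w\|^2-M\|\beta-\beta^{h+1}\|^2.
\]
Take $\beta=(1-\theta_h)\beta^h+\theta_hu$. Then $\beta-w=\theta_h(u-v^h)$ and $\beta-\beta^{h+1}=\theta_h(u-v^{h+1})$. With $D_h=F(\beta^h)-F(u)$, the convexity of $F$ gives
\[
\frac{D_{h+1}}{\theta_h^2}\le\frac{1-\theta_h}{\theta_h^2}D_h+M\|u-v^h\|^2-M\|u-v^{h+1}\|^2.
\]
If one of $D_1,\dots,D_t$ is negative, then the lemma holds. Otherwise we sum over $h$, using $\theta_0=1$ and $(1-\theta_h)/\theta_h^2\le1/\theta_{h-1}^2$. This gives $D_t\le\theta_{t-1}^2M\|u\|^2$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Rescaling $y$ changes neither $f$ nor the distribution of $\sS$, so assume $\|y\|=1$. The output is feasible by construction. To a draw of feature $s$ from group $j$ associate the vector $\operatorname{sign}(\bar\beta_s)\|\bar\beta_{\sG_j}\|_1e_s/\lambda_j$, and let $\hat\beta$ be the sum of these vectors. Then $\hat\beta$ is supported in $\sS$ and $\E\hat\beta=\bar\beta$. The draws are independent and the columns of $X$ have unit norm, so
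\[
1-\E[f(\sS)]\le\E\|y-X\hat\beta\|^2\le\|y-X\bar\beta\|^2+\sum_j\lambda_j\frac{\|\bar\beta_{\sG_j}\|_1^2}{\lambda_j^2}=F(\bar\beta).
\]
Let $\beta^*$ be the least squares fit on an optimal set. Then $\langle y,X\beta^*\rangle=\|X\beta^*\|^2=\OPT$ and $\|\beta^*\|^2\le\OPT/m$. Since $\beta^*_{\sG_j}$ is $\lambda_j$-sparse, the Cauchy--Schwarz inequality gives $\Phi(\beta^*)\le\|\beta^*\|^2$. Lemma~\ref{lem:acc} with $u=\eta\beta^*$ yields
\[
\E[f(\sS)]\ge\left(2\eta-\eta^2\Big(1+\frac1m+\frac{4M}{m(t+1)^2}\Big)\right)\OPT.
\]
Optimizing over $\eta$ gives the stated ratio. If $t^2\le M$, then $1+m+4M/(t+1)^2\le6M/t^2$.

By \eqref{eq:tau}, an iteration consists of matrix-vector products, sorting and prefix sums. It divides only by denominators of the input and by the integers $2$, $h+2$, $M$ and $M\lambda_j+i$. So we can compute exactly, with a common denominator that gains $\poly(N,\log t)$ bits per iteration. The bounds on depth and size follow.
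\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has three parts. Appendix~\ref{app:read} encodes bit strings so that sparsity can read their bits. Appendix~\ref{app:system} turns a circuit into a linear system. Appendix~\ref{app:design} turns that system into a regression instance.

\subsection{Preliminary Results}\label{app:read}
Let $q\ge4$ be the least power of two with $2^{q-1}>T$, so that $q=O(\log T)$. Let $\Omega=\F_q^{2(q-1)}$. Strings $x=(x_0,\dots,x_T)$ are elements of $\F_2^{T+1}$. The first lemma is the local decodability of a Reed--Muller code.

\begin{lemma}\label{lem:code}
There are functions $\chi_x\colon\Omega\to\{\pm1\}$ with $\chi_{x+x'}=\chi_x\chi_{x'}$, and for each $a\in\{0,\dots,T\}$ a partition $\mathcal L_a$ of $\Omega$ into sets of size $q$, such that
\[
\prod_{\omega\in\ell}\chi_x(\omega)=(-1)^{x_a}\qquad\text{for all $x$ and all $\ell\in\mathcal L_a$}.
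\]
\end{lemma}
\begin{proof}
Let $\mathsf D_a\subseteq[2(q-1)]$ contain one element of each pair $\{2i-1,2i\}$, chosen according to the $i$-th bit of $a$. These are distinct sets of size $q-1$. Let $h_a\in\Omega$ be the indicator vector of $\mathsf D_a$, and let $\mathcal L_a$ consist of the lines $\{\omega+\tau h_a\colon\tau\in\F_q\}$. Fix an $\F_2$-linear map $\pi\colon\F_q\to\F_2$ with $\pi(1)=1$, and define
\[
P_x(\omega)=\sum_{a=0}^Tx_a\prod_{i\in\mathsf D_a}\omega_i,\qquad\chi_x(\omega)=(-1)^{\pi(P_x(\omega))}.
\]
Since $P_x$ is linear in $x$, we have $\chi_{x+x'}=\chi_x\chi_{x'}$. Since $P_x$ is homogeneous of degree $q-1$, the coefficient of $\tau^{q-1}$ in $P_x(\omega+\tau h_a)$ is $P_x(h_a)=x_a$. The sum $\sum_{\tau\in\F_q}\tau^i$ equals $0$ for $0\le i<q-1$, and $1$ for $i=q-1$. Therefore $\sum_\tau P_x(\omega+\tau h_a)=x_a$, and applying $\pi$ proves the claim.
\end{proof}

Define the unit vector $\phi(x)=|\Omega|^{-1/2}\chi_x\in\mathbb R^\Omega$. For a position $a$ and a guess $\alpha\in\{0,1\}$, define a matrix $V_{a,\alpha}$ with columns indexed by $\Omega$. It has one row for each $\ell\in\mathcal L_a$ and each $\sigma\in\{\pm1\}^\ell$ with $\prod_{\omega\in\ell}\sigma_\omega=(-1)^\alpha$. This row equals $2^{-(q-1)/2}\sigma$ on $\ell$, and zero elsewhere. The number of rows is $J=2^{q-1}|\Omega|/q$, and each has squared norm $q/2^{q-1}\le1/2$. As $q\ge3$, the entries of a uniform sign vector of given parity are uniform and pairwise independent. Hence
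\[
V_{a,\alpha}^\top V_{a,\alpha}=I.
\]
The \emph{entropy} of a unit vector $u$ is $H(u)=-\sum_ju_j^2\ln u_j^2$, with $0\ln0=0$. The key fact is that the right guess gives a smaller entropy.

\begin{lemma}\label{lem:entropy}
There are numbers $H_0,H_1$, depending only on $q$, such that the entropy of $V_{a,\alpha}\phi(x)$ is $H_0$ if $x_a=\alpha$ and $H_1$ otherwise. They satisfy $H_1-H_0\ge q^{-3/2}$. Moreover, the squares of the non-zero entries of $V_{a,\alpha}\phi(x)$ lie in $[1/(qJ),\,q/J]$.
\end{lemma}
\begin{proof}
The entry in row $(\ell,\sigma)$ equals $(qJ)^{-1/2}\sum_{\omega\in\ell}s_\omega$, where $s_\omega=\sigma_\omega\chi_x(\omega)$. This gives the last claim. By Lemma~\ref{lem:code}, as $\sigma$ varies, $s$ ranges over all sign vectors with product $(-1)^{\alpha+x_a}$.

Now let $s$ be uniform in $\{\pm1\}^q$, and let $W$ and $\Pi$ be the sum and the product of its entries. Conditioning on $\Pi=\pm1$ amounts to weighting by $1\pm\Pi$. So the entropy equals
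\[
\ln J-\E\Big[(1\pm\Pi)\,\frac{W^2}{q}\ln\frac{W^2}{q}\Big],
\]
with the plus sign exactly when $x_a=\alpha$. Since $q\ge3$, we have $\E[\Pi]=\E[\Pi W^2]=0$. Hence
\begin{equation}\label{eq:gap}
H_1-H_0=\frac4q\,\E\big[\Pi\,W^2\ln|W|\big].
\end{equation}
For real $z$, consider the absolutely convergent integral
\[
K(z)=\int_0^\infty\Big(\cos(z\theta)-1+\frac{z^2\theta^2}{2}\,\mathbf 1_{\theta\le1}\Big)\frac{d\theta}{\theta^3}.
\]
We have $K(0)=0$, and for $z\neq0$ the substitution $\theta\mapsto\theta/|z|$ gives $K(z)=z^2K(1)+\frac12z^2\ln|z|$. By independence, $\E[\Pi e^{\mathrm i\theta W}]=(\mathrm i\sin\theta)^q$, which equals $\sin^q\theta$ because $4$ divides $q$. Using $\E[\Pi]=\E[\Pi W^2]=0$ again, we get
\[
\frac12\,\E\big[\Pi\,W^2\ln|W|\big]=\E[\Pi K(W)]=\int_0^\infty\frac{\sin^q\theta}{\theta^3}\,d\theta.
\]
The integrand is non-negative. On the interval $[\frac\pi2-q^{-1/2},\frac\pi2]$ we have $\sin^q\theta\ge(1-\frac1{2q})^q\ge\frac12$ and $\theta^3<4$. So the integral is at least $q^{-1/2}/8$, and \eqref{eq:gap} gives $H_1-H_0\ge q^{-3/2}$.
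\end{proof}

We now amplify this gap, and read two bits at once. Fix an integer $L\ge1$, and put $\zeta=2^{-L}$ and $k=128q^4L$. For positions $a,a'$ and a guess $\alpha=(\alpha_1,\alpha_2)\in\{0,1\}^2$, define
\[
\psi(x)=\phi(x)^{\otimes2k},\qquad U_{a,a',\alpha}=V_{a,\alpha_1}^{\otimes k}\otimes V_{a',\alpha_2}^{\otimes k}.
\]
Then $\psi(x)$ is a unit vector, $U_{a,a',\alpha}^\top U_{a,a',\alpha}=I$, and every row of $U_{a,a',\alpha}$ has norm at most $2^{-k}\le\zeta$. All entries are dyadic, because the number of factors is even. By Lemma~\ref{lem:code}, the diagonal sign matrix $Z_a=\operatorname{diag}(\chi_{e_a})^{\otimes2k}$ satisfies
\begin{equation}\label{eq:flip}
Z_a\psi(x)=\psi(x+e_a).
\end{equation}

\begin{lemma}\label{lem:read}
There is an integer $\rho\ge1$, computable in time $\poly(q,L)$, such that the following holds for every vector $u=U_{a,a',\alpha}\psi(x)$. By setting to zero some entries of $u$, of total Euclidean norm at most $\zeta$, we obtain a vector $u'$ such that:
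\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item if $\alpha=(x_a,x_{a'})$, then $u'$ is $\rho$-sparse;
\item if $\alpha\ne(x_a,x_{a'})$, then $\|u'\|_\infty\le\zeta/\sqrt\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=q^{-3/2}$ and $R=\exp(2kH_0+k\Delta/4)\ge1$. Choose an integer $\rho\in[R,4R]$. The number $H_0$ is an explicit sum over the $q+1$ values of $W$, so $\rho$ can be found in time $\poly(q,L)$.

Draw an index $j$ with probability $u_j^2$, and let $Y=-\ln u_j^2$. The vector $u$ is a tensor product of $2k$ unit vectors, so $Y$ is a sum of $2k$ independent terms. By Lemma~\ref{lem:entropy}, each term lies in an interval of length $2\ln q$. Moreover, $\E Y=2kH_0$ in case (a), and $\E Y\ge2kH_0+k\Delta$ in case (b). By Hoeffding's inequality, each of the events $Y>\E Y+k\Delta/4$ and $Y<\E Y-k\Delta/4$ has probability at most
\[
\exp\Big(-\frac{2(k\Delta/4)^2}{2k(2\ln q)^2}\Big)=\exp\Big(-\frac{k}{64q^3\ln^2q}\Big)\le e^{-2L}\le\zeta^2,
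\]
where we used $\ln^2q\le q$. The probability of a set of indices is the squared norm of $u$ on that set.

In case (a), remove the entries in the first event. The remaining non-zero entries have $u_j^2\ge1/R$, so there are at most $R\le\rho$ of them. In case (b), remove the entries in the second event. The remaining entries satisfy
\[
u_j^2\le\exp(-2kH_0-3k\Delta/4)=e^{-k\Delta/2}/R\le4e^{-k\Delta/2}/\rho\le\zeta^2/\rho.\qedhere
\]
\end{proof}

\subsection{From a Circuit to a Linear System}\label{app:system}
\begin{proposition}\label{prop:system}
Let $\mathcal C$ be a circuit with $T\ge2$ gates, and let $\eps<1$ be a power of $1/2$. In space $\polylog(T/\eps)$ one can output a dyadic matrix $B=(B_1;B')$, a dyadic unit vector $b=(b_1;0)$ split in the same way, and an integer $r_0\ge1$. The output has length $2^{O(\log(T/\eps)\log^6T)}$. We have $\|B\|\le4$, every column of $B$ has norm at most $\eps$, and:
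\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item if $\mathcal C$ accepts, then some $r_0$-sparse $\beta$ has $\|\beta\|^2\le T$ and $\|B\beta-b\|\le\eps$;
\item if $\mathcal C$ rejects, then some $w=(b_1;w')$ with $\|w'\|^2=T-1$ satisfies
\[
B^\top w=z'+z'',\qquad\|z'\|_\infty\le\eps/\sqrt{r_0},\qquad\|z''\|\le\eps.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Choose the least $L$ with $\zeta=2^{-L}\le\eps/(4T)$. Let $r_0=T\rho$, and abbreviate $U_{i,\alpha}=U_{a_i,a_i',\alpha}$.

\emph{Construction.} The matrix $B$ has $T$ row blocks, each indexed by $\Omega^{2k}$, and $B_1$ is the first of them. It has a column block for each pair $(i,\alpha)\in[T]\times\{0,1\}^2$, \emph{except} the pairs $(T,\alpha)$ with $g_T(\alpha)=0$. Column block $(i,\alpha)$ contains
\[
U_{i,\alpha}^\top\ \text{ in row block }i,\qquad-Z_i^{g_i(\alpha)}U_{i,\alpha}^\top\ \text{ in row block }i+1\ \text{ (if $i<T$)},
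\]
and zeros elsewhere. Let $b_1=\psi(0)$.

Write $B$ as the sum of two matrices, one for each kind of block. Up to zero rows and columns, each is block diagonal, and each diagonal block consists of at most four matrices of norm one placed side by side. So each has norm at most $2$, and $\|B\|\le4$. A column of $B$ has norm at most $\sqrt2\,\zeta\le\eps$.

A row or column index has $O(kq\log q)=O(L\log^6T)$ bits. Given two indices and the description of one gate, the corresponding entry is computed in time $\poly(q,L)$ from the formulas in Appendix~\ref{app:read}. No value of the circuit is needed. Running over all indices gives the bounds on space and length.

For the analysis, let $x$ be the string of values of $\mathcal C$, let $x^{(i)}=(x_0,\dots,x_i,0,\dots,0)$, and let $\alpha^i=(x_{a_i},x_{a_i'})$. Then $x^{(0)}=0$, and \eqref{eq:flip} gives
\begin{equation}\label{eq:step}
\psi(x^{(i)})=Z_i^{g_i(\alpha^i)}\psi(x^{(i-1)}).
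\end{equation}

\emph{If $\mathcal C$ accepts.} All the blocks $(i,\alpha^i)$ exist. Let $\beta^\circ$ equal $U_{i,\alpha^i}\psi(x^{(i-1)})$ on block $(i,\alpha^i)$ for each $i$, and zero elsewhere. The first row block of $B\beta^\circ$ is $\psi(0)$, and the others vanish by \eqref{eq:step}. So $B\beta^\circ=b$ and $\|\beta^\circ\|^2=T$. Apply Lemma~\ref{lem:read}(a) to each of the $T$ non-zero blocks. This gives an $r_0$-sparse vector $\beta$ with $\|\beta\|^2\le T$ and $\|\beta-\beta^\circ\|\le\sqrt T\zeta$. Hence $\|B\beta-b\|\le4\sqrt T\zeta\le\eps$.

\emph{If $\mathcal C$ rejects.} Let $w=(\psi(x^{(0)});\dots;\psi(x^{(T-1)}))$. Block $(i,\alpha)$ of $B^\top w$ is
\[
U_{i,\alpha}\psi(x^{(i-1)})-U_{i,\alpha}\psi\big(x^{(i)}+g_i(\alpha)e_i\big),
\]
without the second term when $i=T$. If $\alpha=\alpha^i$ and $i<T$, then the two terms cancel. The block $(T,\alpha^T)$ does not exist, because $\mathcal C$ rejects. In every other block we have $\alpha\ne\alpha^i$. Both strings above agree with $x$ in the positions $a_i,a_i'<i$, so Lemma~\ref{lem:read}(b) applies to each term. There are at most $4T$ blocks. Therefore $B^\top w=z'+z''$ with
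\[
\|z'\|_\infty\le\frac{2\zeta}{\sqrt\rho}=\frac{2\zeta\sqrt T}{\sqrt{r_0}}\le\frac{\eps}{\sqrt{r_0}},\qquad\|z''\|\le2\zeta\sqrt{4T}\le\eps.\qedhere
\]
\end{proof}

\subsection{From the Linear System to Feature Selection}\label{app:design}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose powers of two $\mu$ and $\nu$ with
\[
\frac{M}{128m}<\mu^2\le\frac{M}{32m},\qquad4T\le\nu^2<16T.
\]
The assumption $M/m\ge2^{11}T^2$ gives $\nu\le\mu$. Let $\eps$ be the largest power of $1/2$ with $\eps\le(1-m)/(3\Gamma\mu)$. Then $\log(T/\eps)=O(\Lambda)$. Take $B$, $b$ and $r_0$ from Proposition~\ref{prop:system}, and define
\[
\tilde X=(\nu B_1;\ \mu B';\ I),\qquad\tilde y=(b_1;\ 0;\ 0).
\]
Then $I\preceq\tilde X^\top\tilde X\preceq(1+16\mu^2)I$. Each column satisfies $\|\tilde X_s\|^2\le1+\mu^2\eps^2\le2-m$.

\emph{Normalization.} Every positive dyadic number is the squared norm of an explicit dyadic vector. Indeed, write it in binary, and note that each power of two is a dyadic square or twice a dyadic square. Let $v$ be such a vector with $\|v\|^2=m/2$. For each column $s$, let $o_s$ be such a vector with $\|o_s\|^2=1-\frac m2\|\tilde X_s\|^2$, where different $o_s$ have disjoint supports. The instance has two features for each $s$:
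\[
X_{s,\pm}=(\pm\,v\otimes\tilde X_s;\ o_s),\qquad y=(v\otimes\tilde y;\ 0),\qquad r=2r_0.
\]
All columns have unit norm. All entries are computable in space $\poly(\Lambda)$, and $\log N=O(\Lambda\log^6T)$.

\emph{Eigenvalues.} For coefficients $\theta=(\theta^+,\theta^-)$, put $\beta=\theta^+-\theta^-$. Then
\begin{equation}\label{eq:pair}
\|X\theta\|^2=\frac m2\|\tilde X\beta\|^2+\sum_s\|o_s\|^2(\theta_s^++\theta_s^-)^2,\qquad\langle y,X\theta\rangle=\frac m2\langle\tilde y,\tilde X\beta\rangle,\qquad\|y\|^2=\frac m2.
\end{equation}
The map $\theta\mapsto(\theta^+-\theta^-,\theta^++\theta^-)/\sqrt2$ is orthogonal. So the eigenvalues of $X^\top X$ are those of $m\tilde X^\top\tilde X$, together with the numbers $2-m\|\tilde X_s\|^2$. The former lie in $[m,m+M/2]$. The latter lie in $[1,2]$, because $m(2-m)\le1$. As $M\ge2$, this is an $(m,M)$-instance.

\emph{If $\mathcal C$ accepts.} The vector $\beta$ from Proposition~\ref{prop:system}(a) satisfies
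\[
\|\nu\tilde y-\tilde X\beta\|^2=\nu^2\|b_1-B_1\beta\|^2+\mu^2\|B'\beta\|^2+\|\beta\|^2\le\mu^2\eps^2+T\le2T.
\]
The coefficient vector given by $\theta^\pm=\pm\beta/(2\nu)$ is $r$-sparse, and
\[
\frac{\|y-X\theta\|^2}{\|y\|^2}=\|\tilde y-\tilde X\beta/\nu\|^2\le\frac{2T}{\nu^2}\le\frac12.
\]

\emph{If $\mathcal C$ rejects.} Let $\theta$ be $\Gamma r$-sparse. Then $\beta=\theta^+-\theta^-$ is $2\Gamma r_0$-sparse, so $\|\beta\|_1\le\sqrt{2\Gamma r_0}\,\|\beta\|$. With $w$ from Proposition~\ref{prop:system}(b),
\[
|\langle w,B\beta\rangle|\le\|z'\|_\infty\|\beta\|_1+\|z''\|\,\|\beta\|\le\eps(\sqrt{2\Gamma}+1)\|\beta\|\le\|\beta\|/\mu.
\]
Since $\langle w,B\beta\rangle=\langle b_1,B_1\beta\rangle+\langle w',B'\beta\rangle$, the Cauchy--Schwarz inequality gives
\[
|\langle\tilde y,\tilde X\beta\rangle|=\nu|\langle b_1,B_1\beta\rangle|\le\frac\nu\mu\Big(\|\beta\|+\sqrt{T-1}\,\mu\|B'\beta\|\Big)\le\frac{\nu\sqrt T}{\mu}\,\|\tilde X\beta\|.
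\]
By \eqref{eq:pair}, we get $\langle y,X\theta\rangle^2\le(\nu^2T/\mu^2)\,\|y\|^2\|X\theta\|^2$. By \eqref{eq:cos}, every set of at most $\Gamma r$ features has
\[
f(\sS)\le\frac{\nu^2T}{\mu^2}\le2^{11}\,\frac{T^2m}{M}.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}
\begin{proof}
Let $\mathcal C$ have $T$ gates, with $T$ large. We apply Theorem~\ref{thm:main} with $\Gamma=M$, for a value $M$ chosen below with $\log M\le\polylog T$. Then $\log N\le\polylog T$, and the instance is built in depth $\polylog T$. Put $\xi=2^{11}T^2m/M$.

Suppose that the algorithm has ratio at least $4\xi$ on this instance. We run it, compute $f(\sS)$ by a matrix inversion in depth $\polylog T$, and test whether $f(\sS)>\xi$. If $\mathcal C$ rejects, then the test always fails. If $\mathcal C$ accepts, then $\E[f(\sS)]\ge2\xi$. For a deterministic algorithm, the test therefore evaluates $\mathcal C$.

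For a randomized algorithm and an accepting circuit, the test succeeds with probability at least $\xi$, since $f\le1$. Running $\lceil T/\xi\rceil$ copies in parallel reduces the error to at most $e^{-T}$, and adds $\polylog T$ depth. A fixed circuit has at most $2^T$ inputs, so one choice of the random bits is correct for all of them. This gives a non-uniform deterministic circuit of the same depth.

For (i), take $M=2^{\lceil\log T\rceil^K}$ with a fixed integer $K\ge6/\delta$. Then $M^{-1+\delta}\ge4\xi$ for large $T$. Also $\log n=O(\log^{K+6}T)$ and $(K+6)(1-\delta)<K$, so $2^{-\log^{1-\delta}n}\ge M^{-o(1)}\ge4\xi$. Hence circuits can be evaluated in poly-logarithmic depth. The claim follows from the $\cP$-completeness of circuit evaluation.

For (ii), take $M=\lceil(2^{13}T^2/c)^{1/a}\rceil$. Then $M/m\ge2^{11}T^2$ and $cM^{a-1}\ge4\xi$. Since $M^{a/2}=O(T)$, the total depth is $T^{1-\delta}\polylog T$.
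\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
\begin{proof}
Apply Proposition~\ref{prop:system} with $\eps=2^{-\lceil\log T\rceil^K}$, for a fixed integer $K\ge6/\delta$. Every instance below has length polynomial in that of $B$, so $\log N=O(\log^{K+6}T)$. It thus suffices to obtain a gap of $2^{\Omega(\log^KT)}$ between accepting and rejecting circuits.

\emph{A gap for a sum of two norms.} Let $1\le p<2$, let $p'$ be the conjugate exponent, and put $\vartheta=2/p-1=1-2/p'\in(0,1]$. Choose a power of two $\gamma$ with $r_0^{-\vartheta/2}\le\gamma\le2r_0^{-\vartheta/2}$. Define
\[
u(\beta)=\big((B\beta-b)/\eps;\ \beta\big),\qquad G(\beta)=\|u(\beta)\|_2+\gamma\|\beta\|_p.
\]
If $\mathcal C$ accepts, then the $r_0$-sparse vector from Proposition~\ref{prop:system}(a) has $\|\beta\|_p\le r_0^{\vartheta/2}\sqrt T$. Hence $G(\beta)\le\sqrt{1+T}+2\sqrt T\le4\sqrt T$.

If $\mathcal C$ rejects, then $\|z'\|_2\le\|B^\top w\|+\eps\le5\sqrt T$. Therefore
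\[
\|z'\|_{p'}\le\|z'\|_\infty^{\vartheta}\,\|z'\|_2^{1-\vartheta}\le5\sqrt T\,\eps^\vartheta\gamma.
\]
For every $\beta$, H\"older's inequality now gives
\begin{align*}
1=\langle w,b\rangle&=\langle w,b-B\beta\rangle+\langle z'',\beta\rangle+\langle z',\beta\rangle\\
&\le(\sqrt T+1)\,\eps\,\|u(\beta)\|_2+5\sqrt T\,\eps^\vartheta\gamma\|\beta\|_p\ \le\ 5\sqrt T\,\eps^\vartheta\,G(\beta).
\end{align*}
So the minimum of $G$ has a gap of at least $\eps^{-\vartheta}/(20T)=2^{\Omega(\log^KT)}$.

\emph{The Lasso.} Take $p=1$. The objective $\|u(\beta)\|_2^2+\gamma\|\beta\|_1$ has minimum at most $1+T+2\sqrt T$ if $\mathcal C$ accepts. It is always at least $G(\beta)-1$. This gives the required gap.

\emph{The case $1\le p<2$.} We use a standard embedding of $\ell_2$ into $\ell_p$. Let the rows of a sign matrix $Q$ list the points of a four-wise independent sample space, such as the one given by polynomials of degree at most three over a binary field. The number $D$ of rows is polynomial in the number of columns. For a vector $u$, let $\omega$ be a uniformly random entry of $Qu$. Then $\E\omega^2=\|u\|_2^2$ and $\E\omega^4\le3\|u\|_2^4$. By H\"older's inequality,
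\[
\frac{\|u\|_2}{\sqrt3}\le\E|\omega|\le D^{-1/p}\|Qu\|_p\le\|u\|_2.
\]
Let $\gamma'$ be a power of two within a factor two of $D^{-1/p}$, and define $A$ and $c$ by
\[
A\beta-c=\big(\gamma'Qu(\beta);\ \gamma\beta\big).
\]
Then $\|A\beta-c\|_p$ is within an absolute constant factor of $G(\beta)$ for all $\beta$. This proves the claim for $p<2$.

\emph{The case $2<p\le\infty$.} Construct $(A,c)$ as above for the conjugate exponent $p'\in[1,2)$. The matrix $A$ has full column rank. The vector $c$ is not in its range, because $u(\beta)$ never vanishes. By the duality of norms,
\[
\Big(\min_\beta\|A\beta-c\|_{p'}\Big)^{-1}=\min\big\{\|h\|_p\colon A^\top h=0,\ \langle c,h\rangle=1\big\}.
\]
Let $C$ be the matrix $A$ with $c$ appended as a last column. Let $h_0$ be the last column of $C(C^\top C)^{-1}$, and let $P=I-C(C^\top C)^{-1}C^\top$. The feasible vectors $h$ are exactly those of the form $h_0+Pz$. So the right-hand side equals $\min_z\|Pz+h_0\|_p$. This is an $\ell_p$ regression instance with the same gap, and with the roles of acceptance and rejection exchanged. It is computed from $(A,c)$ by a matrix inversion and matrix products, hence in poly-logarithmic space.
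\end{proof}

\end{document}
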